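# Sharp limits on the gain from blocks in subspace-constrained sketch-and-project with i.i.d. rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-project methods, such as block Kaczmarz and block coordinate descent, solve a consistent linear system in $n$ unknowns by projecting onto $\ell$ random equations at a time. Lok and Rebrova proved that for i.i.d. equations the convergence exponent grows at least linearly in $\ell$, and observed that the actual gain can be much larger. In this paper, we prove a converse that holds for every matrix and every distribution of i.i.d. sketch rows.

Suppose that blocks of size $\ell$ converge at rate $\rho$. Constrain the iterates to $O(\ell\rho^{-1/2}\log n)$ equations, drawn once from the same distribution. Then, with probability $0.99$, single-row updates converge at rate at least $0.99\rho/\ell$. More generally, for fixed $q$ and any given $q\le s\le\ell$, a constraint of size $O(\ell\rho^{-1/(q+1)}\log n)$ lets blocks of size $s$ retain a fraction $0.99\binom sq/\binom\ell q$ of the rate. We construct examples showing that the binomial ratio and the exponent are optimal, as is the logarithm for sampled constraints. As a consequence, we obtain a lower bound for subspace-constrained coordinate descent and block Kaczmarz in terms of a rescaled tail condition number, valid for all fixed pivots and sampling probabilities.

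## 1 Introduction

Randomized iterative solvers access a large linear system through a few equations at a time. When the system is ill-conditioned, there are two natural ways to make each access count for more. One can enforce a larger block of fresh equations in every iteration, or keep a fixed set of equations satisfied throughout. The subspace-constrained randomized coordinate descent (SC-RCD) method of Lok and Rebrova [LR25] does both. *Our aim is to determine how much the first mechanism can add to the second.*

**Subspace-constrained sketch-and-project.** Let $Ax=b$ be consistent, with $A\in\mathbb R^{m\times n}$ of full column rank and solution $x^*$. Fix a positive definite matrix $B$ and a constraint matrix $Q$. Starting from a solution of $QAx^0=Qb$, the method of [LR25, §2] iterates

$$x^{k+1}=\operatorname*{argmin}_x\|x-x^k\|_B\quad\text{such that}\quad SAx=Sb,\quad QAx=Qb .$$

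Throughout, each iteration uses a fresh sketch $S$ whose $\ell$ rows are independent copies of a random vector $\omega\in\mathbb R^m$. Put

$$a=B^{-1/2}A^\top\omega,\qquad U=\operatorname{range}(B^{-1/2}A^\top Q^\top),\qquad y^k=B^{1/2}(x^k-x^*).$$

Let $Z(U;a_1,\dots,a_\ell)$ be the orthogonal projector onto $U+\operatorname{span}(a_1,\dots,a_\ell)$. By [LR25, §2.2], $y^k\perp U$ and $y^{k+1}=(I-Z(U;a_1,\dots,a_\ell))y^k$, where the $a_i$ are independent copies of $a$. Define

$$M_\ell(U):=\mathbb E\,Z(U;a_1,\dots,a_\ell),\qquad \rho_\ell(U):=\lambda_{\min}(M_\ell(U)).$$

We call $\rho_\ell(U)$ the *rate*. It describes the true worst-case behavior: if $U\ne\mathbb R^n$, then

$$(1-\rho_\ell(U))^{2k}\le\max_{y^0\perp U,\ \|y^0\|=1}\mathbb E\|y^k\|^2\le(1-\rho_\ell(U))^k. \tag{1.1}$$

The upper bound is the standard one-step estimate [GR15, LR25]. The lower bound is Jensen's inequality applied to $\mathbb Ey^k=(I-M_\ell(U))^ky^0$.

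For block Kaczmarz, $a$ is a random row of $A$. For SC-RCD on a positive definite $A$, it is a random column of $A^{1/2}$, and $U$ is spanned by the pivot columns of $A^{1/2}$. Rank-deficient systems are covered by replacing $\mathbb R^n$ with $\operatorname{range}(B^{-1/2}A^\top)$.

**The gain from blocks.** The block guarantees in [LR25] rest on the inequality

$$1-\rho_\ell(U)\le(1-\rho_1(U))^\ell, \tag{1.2}$$

proved in [LR25, §2.3]. Its authors expect the true gain to be larger, and they point out the difficulty of proving tighter bounds for cheap sampling schemes.

With $U$ unchanged, (1.2) has no converse. If $a$ is uniform on two nearly parallel vectors in the plane, then $\rho_2(\{0\})\ge1/2$, whereas $\rho_1(\{0\})$ is arbitrarily small. Here a single constraint removes the advantage of the block. In general, however, successive blocks can exploit different near-dependencies, and a constraint must be chosen once. Taking traces gives $n-\dim U\le\ell/\rho_\ell(U)$, so $\ell/\rho_\ell(U)$ further constraints always suffice, but only because they solve the whole system.

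**Key question.** *How many additional constraints are needed before small blocks, or single rows, can match the progress made by blocks of size $\ell$?*

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the Loewner order. Eigenvalues are listed in non-increasing order, and $X_+$ is the positive part of a symmetric matrix $X$. The orthogonal projector onto $U$ is $Z(U)$. A *sample* is an independent copy of $a$. For a random vector $w$, let $\|w\|_{L^2}^2=\mathbb E\|w\|^2$ and $\operatorname{Var}(w)=\|w-\mathbb Ew\|_{L^2}^2$. For any integer $x$ and $k\geq0$, we write $(x)_k=x(x-1)\cdots(x-k+1)$ and $\binom xk=(x)_k/k!$.

### 1.2 Main results

***I. A converse to the block-size inequality.*** Our main theorem makes no assumption on the matrix or on the distribution of the sketch rows. The constraint is obtained simply by sampling.

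**Theorem 1.1.** *Let $1\le q\le s\le\ell$ be integers and $\epsilon,\delta\in(0,1)$. Let $a$ have any distribution on $\mathbb R^n$, and let $U_0$ be a subspace with $\rho:=\rho_\ell(U_0)>0$. Suppose that $U$ is spanned by $U_0$ and $d$ samples, where*

$$d\ge\frac{200\,\ell}{\epsilon}\Bigl(q+(\epsilon^2\rho)^{-1/(q+1)}\Bigr)\log\frac{2n}{\epsilon\delta}. \tag{1.3}$$

*Then, with probability at least $1-\delta$,*

$$\rho_s(U)\ge(1-\epsilon)\,\frac{\binom sq}{\binom\ell q}\,\rho. \tag{1.4}$$

For $q=s=1$, the conclusion is $\rho_\ell(U_0)\le\ell\rho_1(U)/(1-\epsilon)$. If the block method needs about $k=1/\rho$ iterations to make constant progress, then freezing $O(\sqrt k\log n)$ blocks captures essentially all of its superlinear gain. For larger $q$, freezing only $O(k^{1/(q+1)}\log n)$ blocks limits the gain to a polynomial of degree $q$ in the block size.

For single rows, a more carefully chosen constraint avoids the logarithm, at the cost of a constant factor in the rate.

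**Proposition 1.2.** *If $\rho=\rho_\ell(U_0)>0$, there is a subspace $U\supseteq U_0$ with $\dim U\le\dim U_0+6\ell/\sqrt\rho$ and $\rho_1(U)\ge\rho/(32\ell)$.*

**Remark 1.3 (Scope).** These results compare convergence rates under exact projections, and do not account for the arithmetic cost of enforcing a constraint. They do not cover momentum, adaptive sampling, or dependent rows within a block.

***II. Optimality.*** One family of examples shows that Theorem 1.1 is sharp.

**Theorem 1.4.** *Let $1\le s,t\le\ell$ be integers and $\eta,\xi\in(0,1]$. For arbitrarily large $n$, there is a distribution supported on a basis of $\mathbb R^n$, with $\rho:=\rho_\ell(\{0\})\in[\ell/(4n),\ell/n]$, such that*

$$\rho_s(U)\le\left((1+\eta)\frac{\binom st}{\binom\ell t}+\xi\right)\rho \tag{1.5}$$

*holds in each of the following cases:*

1. *for every subspace $U$ with $\dim U\le\eta\,\ell\rho^{-1/t}/(88st)$;*
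2. *with probability at least $0.99$, when $U$ is spanned by at most $\ell\rho^{-1/t}\log n/(22t^2)$ samples.*

Take $t=q$ and let $n\to\infty$. The threshold in (1.3) is $o(\rho^{-1/q})$, so the binomial ratio in (1.4) cannot be increased, even with the best constraint of that size.

Next, take $s=q<\ell$ and $t=q+1$. The right side of (1.5) is then $\xi\rho$, with $\xi$ arbitrarily small. Thus, for fixed $q,\epsilon,\delta$, the order of (1.3) is optimal for sampled constraints, and optimal up to the logarithm for arbitrary ones. The order $\ell/\sqrt\rho$ in Proposition 1.2 is also optimal.

***III. A lower bound for SC-RCD and block Kaczmarz.*** The complexity bound for SC-RCD in [LR25] is governed by the normalized tail condition number

$$\bar\kappa_r(A)=\frac1{n-r}\sum_{i>r}\frac{\lambda_i(A)}{\lambda_{\min}(A)}.$$

Theorem 1.1 shows that a condition of this kind is necessary. For vectors $\phi_1,\dots,\phi_m$ spanning $\mathbb R^n$, define

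$$\tau_r:=\inf_w\frac{\sum_{i>r}\lambda_i(G_w)}{\lambda_{\min}(G_w)},\qquad G_w:=\sum_jw_j\phi_j\phi_j^\top,$$

where the infimum is over nonnegative weights with $G_w$ invertible. Allowing weights is natural, since rescaling the $\phi_j$ does not change any projection. For SC-RCD, $\tau_r=(n-r)\inf_D\bar\kappa_r(DAD)$, with $D$ positive diagonal. For block Kaczmarz, the weights rescale the rows of a possibly overdetermined system.

**Corollary 1.5.** *Let $a$ be drawn from $\phi_1,\dots,\phi_m$ with arbitrary probabilities, and let $U_0$ be spanned by any $d_0$ of these vectors. For every block size $\ell$ and integer $r\ge0$,*

$$\frac{\ell}{\rho_\ell(U_0)}\ge\min\left\{\frac{\tau_{d_0+r}}2,\ \frac{r^2}{\ell\,(1200\log(8n))^2}\right\}. \tag{1.6}$$

By (1.1), when the rate is at most $1/2$, the left side is proportional to the worst-case number of row or column accesses per constant-factor reduction in mean squared error.

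### 1.3 Related works

**Block size in sketch-and-project.** The framework is due to Gower and Richtárik [GR15]. Two-sided estimates of the expected projector are known for subgaussian sketches [DLLM20], and they yield superlinear gains under spectral decay [DR24]. Exact formulas are available for determinantal sampling [MDK20, RK20]. Guarantees for cheaper blocks use a well-conditioned paving [NT14] or randomized Hadamard preprocessing [DY24], and Tu et al. [TVW+17] compute rates for particular matrices. To our knowledge, these works and their successors give no converse to (1.2) for arbitrary row distributions.

**Subspace constraints.** Lok and Rebrova studied constraints for Kaczmarz in [LR24] and for general sketches in [LR25]. Sun, Qi, Han and Xie [SQHX26] extend the approach and accelerate it. These papers bound the error for a given constraint. We instead compare a constraint with the actual performance of a larger block.

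**Pinning and the jackknife.** Theorem 1.1 resembles the pinning lemmas, in which randomly fixing a few variables removes most short correlations or linear relations [Mon08, CEG+20]. Those statements concern a typical tuple of variables, whereas we must control a small eigenvalue in every direction. Our proof uses the Hoeffding decomposition [Hoe48, ES81] and the cancellation behind the higher-order jackknife [Que56, SGO71].

### 1.4 Organization

Section 2 proves Theorem 1.1, and Section 3 constructs the examples of Theorem 1.4. Section 4 specializes to SC-RCD and block Kaczmarz. Appendix A proves Proposition 1.2.

## 2 A general converse for subspace-constrained sketch-and-project

Fix $1\le q\le s\le\ell$ and $U_0$, and write

$$\rho=\rho_\ell(U_0),\qquad\Gamma=\binom\ell q\Big/\binom sq\ge1.$$

We will turn slow directions of the constrained method into a slow direction of the block method. The former depend on the random constraint, and this dependence has to be removed. For a constraint of $N$ samples, plain averaging leaves a variance of order $\ell/N$, which only recovers the trivial threshold $\ell/\rho$. A jackknife reduces this term to order $(\ell/N)^{q+1}$.

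### 2.1 Test vectors and the jackknife

Call a bounded measurable $\mathbb R^n$-valued function of several vectors *admissible* if its value is always orthogonal to $U_0$ and to each of its arguments. An admissible function with small variance certifies a small rate.

**Lemma 2.1 (Test vectors).** *If $w=w(a_1,\dots,a_\ell)$ is admissible, then $\rho\|\mathbb Ew\|^2\le(1-\rho)\operatorname{Var}(w)$.*

*Proof.* Let $\bar w=\mathbb Ew$ and $Z=Z(U_0;a_1,\dots,a_\ell)$. Since $Zw=0$, the Cauchy–Schwarz inequality gives

$$\|\bar w\|^2=\mathbb E\langle w,(I-Z)\bar w\rangle\le\|w\|_{L^2}\sqrt{1-\rho}\,\|\bar w\|.$$

Hence $\|\bar w\|^2\le(1-\rho)(\|\bar w\|^2+\operatorname{Var}(w))$. ∎

The next lemma is the main ingredient. It starts from an admissible function of many samples that depends only weakly on $s$ of them.

**Lemma 2.2 (Jackknife).** *Let $N\ge8(q+1)\ell$. Let $F(u_1,\dots,u_N;v_1,\dots,v_s)$ be admissible and symmetric within each of its two groups of arguments. Evaluating $F$ at independent samples, set*

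$$\alpha=\|\mathbb E[F\mid u]\|_{L^2},\qquad\sigma=\|F-\mathbb E[F\mid u]\|_{L^2}.$$

*Then there is an admissible $w(a_1,\dots,a_\ell)$ with $\mathbb Ew=\mathbb EF$ and*

$$\sqrt{\operatorname{Var}(w)}\le(4\ell/N)^{(q+1)/2}\,\alpha+\sqrt\Gamma\,\sigma.$$

*Proof.* By symmetry, the Hoeffding decomposition of $F$ has the form

$$F=\sum_{I\subseteq[N]}\sum_{J\subseteq[s]}f_{|I|,|J|}(u_I;v_J),$$

where each kernel $f_{ij}$ has mean zero in each argument separately. Distinct terms are orthogonal in $L^2$, so

$$\alpha^2=\sum_i\binom Ni\|f_{i0}\|_{L^2}^2,\qquad\sigma^2=\sum_i\sum_{j\ge1}\binom Ni\binom sj\|f_{ij}\|_{L^2}^2. \tag{2.1}$$

For $K\subseteq[\ell]$ with $|K|\le q$, define $F_K(a_1,\dots,a_\ell)$ as follows. Place the vectors $a_K$ in the second group of arguments of $F$, place the other $a_i$ in the first group, and average over independent samples in all remaining positions. Then $F_K$ is admissible, and

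$$F_K=\sum_{I\subseteq[\ell]\setminus K}\ \sum_{J\subseteq K}f_{|I|,|J|}(a_I;a_J).$$

We take the admissible function

$$w:=\sum_{|K|\le q}\binom{q-\ell}{q-|K|}F_K.$$

For $q=1$, this is $\sum_iF_{\{i\}}-(\ell-1)F_\emptyset$.

Let $I,J\subseteq[\ell]$ be disjoint, with $|I|=i$ and $|J|=j\le q$. By Vandermonde's identity, the coefficient of $f_{ij}(a_I;a_J)$ in $w$ is

$$c_{ij}=\sum_{k=j}^q\binom{\ell-i-j}{k-j}\binom{q-\ell}{q-k}=\binom{q-i-j}{q-j}.$$

Thus $c_{0j}=1$, and $c_{ij}=(-1)^{q-j}\binom{i-1}{q-j}$ for $i\ge1$. In particular,

$$|c_{ij}|\le2^i,\qquad c_{ij}=0\ \text{ whenever }i\ge1\text{ and }i+j\le q. \tag{2.2}$$

It follows that $\mathbb Ew=f_{00}=\mathbb EF$. Write $w-\mathbb Ew=w'+w''$, where $w'$ collects the nonconstant terms with $j=0$ and $w''$ collects those with $j\ge1$.

First, using (2.1), (2.2) and $\binom\ell i\le(\ell/N)^i\binom Ni$, we obtain

$$\|w'\|_{L^2}^2=\sum_{i>q}c_{i0}^2\binom\ell i\|f_{i0}\|_{L^2}^2\le(4\ell/N)^{q+1}\alpha^2.$$

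Next, group the nonzero terms of $w''$ according to $T=I\cup J$. Different groups are orthogonal. Give each term the weight $(2(q+1))^{-i}$. We claim that the weights in each group sum to at most one. If $|T|\le q$, then by (2.2) the only term has $i=0$. If $|T|>q$, then every term has $i\ge1$, and the number of terms with a given $i$ is at most $\binom{i+j}i\le(q+1)^i$. The weights then sum to at most $\sum_{i\ge1}2^{-i}=1$.

Applying the weighted Cauchy–Schwarz inequality within each group gives

$$\|w''\|_{L^2}^2\le\sum_{j=1}^q\sum_i\binom\ell j\binom\ell i\bigl(8(q+1)\bigr)^i\|f_{ij}\|_{L^2}^2\le\sum_{j=1}^q\sum_i\binom\ell j\binom Ni\|f_{ij}\|_{L^2}^2.$$

The ratio $\binom\ell j/\binom sj$ is non-decreasing in $j\le q$, so it is at most $\Gamma$. By (2.1), $\|w''\|_{L^2}^2\le\Gamma\sigma^2$. The triangle inequality completes the proof. ∎

### 2.2 Removing the slow directions

We now bound how much of any fixed direction remains in the slow eigenspace after a batch of samples is added to the constraint.

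**Lemma 2.3.** *Let $U\supseteq U_0$ be fixed, $0<\theta<\rho$, and $N\ge8(q+1)\ell$. Let $U'$ be spanned by $U$ and $N$ samples, and let $\Pi$ be the spectral projector of $M_s(U')$ for the eigenvalues in $[0,\theta]$. Then*

$$\|\mathbb E\Pi\|\le\frac1\rho\Bigl((4\ell/N)^{(q+1)/2}+\sqrt{\Gamma\theta}\Bigr)^2.$$

*Proof.* Denote the samples by $u_1,\dots,u_N$, and put $M=M_s(U')$. Let $\beta=\|\mathbb E\Pi\|$, and choose a unit vector $y$ with $(\mathbb E\Pi)y=\beta y$. Define

$$\psi=(I-M)^\dagger\Pi y,\qquad F=\bigl(I-Z(U';v_1,\dots,v_s)\bigr)\psi.$$

Since $\theta<1$, we have $\|\psi\|\le1/(1-\theta)$ and $(I-M)\psi=\Pi y$. The function $F$ is admissible and symmetric within each group, and $\mathbb E[F\mid u]=\Pi y$. Consequently, $\mathbb EF=\beta y$ and $\alpha^2=\beta$. Moreover,

$$\sigma^2=\mathbb E\bigl[\psi^\top(I-M)\psi-\|\Pi y\|^2\bigr]\le\Bigl(\frac1{1-\theta}-1\Bigr)\beta=\frac{\theta\beta}{1-\theta}.$$

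Lemmas 2.1 and 2.2 now yield

$$\rho\beta^2\le(1-\rho)\,\beta\left((4\ell/N)^{(q+1)/2}+\sqrt{\frac{\Gamma\theta}{1-\theta}}\right)^2.$$

The claim follows because $1-\rho\le1-\theta\le1$. ∎

*Proof of Theorem 1.1.* Set

$$\theta=\Bigl(1-\frac\epsilon2\Bigr)\frac\rho\Gamma,\qquad N=\Bigl\lceil\ell\max\bigl\{8(q+1),\ 32(\epsilon^2\rho)^{-1/(q+1)}\bigr\}\Bigr\rceil.$$

Then $\sqrt{\Gamma\theta}\le(1-\epsilon/4)\sqrt\rho$ and $(4\ell/N)^{(q+1)/2}\le\epsilon\sqrt\rho/8$. Lemma 2.3 therefore gives $\|\mathbb E\Pi\|\le(1-\epsilon/8)^2\le e^{-\epsilon/4}$.

Consider the potential $\Phi(U)=\operatorname{tr}(\theta I-M_s(U))_+$. In the notation of Lemma 2.3, $M_s(U')\succeq M_s(U)$, so

$$\Phi(U')=\operatorname{tr}\bigl[\Pi(\theta I-M_s(U'))\bigr]\le\operatorname{tr}\bigl[\Pi(\theta I-M_s(U))_+\bigr].$$

Taking expectations shows that $\mathbb E\Phi(U')\le e^{-\epsilon/4}\Phi(U)$.

Starting from $\Phi(U_0)\le n\theta$, add $k=\lceil4\epsilon^{-1}\log(2n/(\epsilon\delta))\rceil$ independent batches. The expected potential is then at most $\epsilon\delta\theta/2$. By Markov's inequality, the potential is at most $\epsilon\theta/2$ with probability at least $1-\delta$. On this event, every eigenvalue of $M_s$ is at least $(1-\epsilon/2)\theta\ge(1-\epsilon)\rho/\Gamma$.

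Finally, $N\le32\ell(q+(\epsilon^2\rho)^{-1/(q+1)})$ and $k\le6\epsilon^{-1}\log(2n/(\epsilon\delta))$, so $kN\le d$. The remaining samples cannot decrease the rate. ∎

## 3 Examples showing optimality

The examples consist of many small subspaces. Each contains a direction that is almost invisible unless $t$ particular vectors occur in the same block.

**Construction.** Fix an integer $g\ge2\ell/\eta$ and a small $\gamma>0$. Take orthogonal spaces $H_1,\dots,H_g$ of dimension $t$, and a unit vector $z_i\in H_i$ for each $i$. Choose vectors $c_{i1},\dots,c_{it}$ that sum to zero and span $H_i\cap z_i^\perp$. Any $t-1$ of them form a basis of this space. The vectors

$$c_{ij}+\gamma z_i,\qquad j\in[t],$$

form a basis of $H_i$. Give each of them probability $p=1/(2gt)$.

A block *completes* $H_i$ if it contains all $t$ of these vectors. Let $\pi_k$ be the probability of this event for a block of size $k$. A union bound gives an upper estimate, and the event that each vector occurs exactly once gives a lower one:

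$$(k)_t\,p^t\Bigl(1-\frac k{2g}\Bigr)\le\pi_k\le(k)_t\,p^t. \tag{3.1}$$

In particular, $0<\pi_\ell\le1/4$. Add $n'=\lfloor\ell/(4\pi_\ell)\rfloor$ further orthonormal vectors, orthogonal to all the $H_i$, each with probability $1/(2n')$. Thus $n=gt+n'$. We refer to the spaces $H_i$ and the $n'$ extra axes as *cells*.

We may rescale each vector so that its squared norm equals its probability. The example is therefore realized by block Kaczmarz with squared-row-norm sampling, and by block coordinate descent on the Gram matrix with diagonal sampling.

**Lemma 3.1.** *There is a constant $C$, independent of $\gamma$ and $U$, such that every subspace $U$ of dimension $d<g/(s+1)$ satisfies*

$$\rho_s(U)\le\frac{g\,\pi_s}{g-(s+1)d}+C\gamma^2.$$

*Proof.* In this proof, implicit constants do not depend on $\gamma$ or $U$.

Choose an orthonormal basis $\{e_\nu\}$ of $\{z_1,\dots,z_g\}^\perp$, with each $e_\nu$ lying in one cell. Among the vectors $Z(U)e_\nu$, select a basis of their span with maximal volume, and discard the cells containing the selected $e_\nu$. Repeat with the remaining cells, for $s$ rounds in total. At most $sd$ cells are discarded. By Cramer's rule, each surviving $Z(U)e_\nu$ is a combination of the basis from any one round, with coefficients in $[-1,1]$.

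Let $Y$ consist of the vectors orthogonal to $U$ in the span of the surviving $z_i$. Then $\dim Y\ge g-(s+1)d$. Fix a block $a_1,\dots,a_s$, and write $Z=Z(U;a_1,\dots,a_s)$. We claim that

$$\|Zy\|=O(\gamma) \tag{3.2}$$

for every unit $y\in Y$ that is orthogonal to all the completed $H_i$.

If the block meets no surviving cell, then $Zy=0$. Otherwise, at most $s-1$ samples lie in discarded cells, so the block misses all the cells discarded in some round.

In each surviving $H_i$ that is met but not completed, the sampled $c_{ij}$ are linearly independent. Hence there is $x_i\in H_i\cap z_i^\perp$ of norm $O(\gamma)$ with $\langle c_{ij},x_i\rangle=-\gamma\langle z_i,y\rangle$ for all sampled $j$. With $x=\sum_ix_i$, the vector $y+x$ is orthogonal to the block.

Using the basis from the missed round, choose $x'$ supported on that round's cells, with $Z(U)x'=Z(U)x$ and $\|x'\|\le n\|x\|$. Then $y+x-x'$ is orthogonal to both $U$ and the block. Therefore $\|Zy\|\le\|x-x'\|$, which proves (3.2).

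Each completed $H_i$ imposes one linear condition on $y\in Y$. Thus the trace of $Z$ compressed to $Y$ is at most the number of completed spaces plus $O(\gamma^2)\dim Y$. Take expectations and divide by $\dim Y$. ∎

*Proof of Theorem 1.4.* The matrix $M_\ell(\{0\})$ is block diagonal with respect to the cells. On $H_i$, it is at least $\pi_\ell I$. On an extra axis, it equals

$$1-\Bigl(1-\frac1{2n'}\Bigr)^\ell\ge1-e^{-2\pi_\ell}\ge\pi_\ell.$$

Therefore $\rho\ge\pi_\ell\ge\ell/(4n)$, while $\rho\le\ell/n$ follows by taking traces. By (3.1) and $(\ell)_t\ge(\ell/e)^t$,

$$\ell\rho^{-1/t}\le11gt,\qquad\pi_s\le\frac{\binom st}{\binom\ell t}\cdot\frac{\rho}{1-\eta/4}. \tag{3.3}$$

Choose $\gamma$ so that $C\gamma^2\le\xi\pi_\ell$.

In case 1, (3.3) gives $(s+1)\dim U\le\eta g/4$. Lemma 3.1 then implies (1.5), since $(1-\eta/4)^{-2}\le1+\eta$.

In case 2, note that $n=O(g^t)$, so $\log n\le2t\log g$ for large $g$. By (3.3), there are at most $g\log g$ samples. Each hits a given $H_i$ with probability $1/(2g)$. By the coupon collector theorem, hitting all the $H_i$ takes $(2+o(1))g\log g$ samples with probability tending to one. Hence, for large $g$, some $H_i$ is orthogonal to $U$ with probability at least $0.99$. Unless a block completes this $H_i$, the projection of $z_i$ has norm $O(\gamma)$, as in the proof of Lemma 3.1. Thus $\rho_s(U)\le\pi_s+O(\gamma^2)$, and (1.5) follows from (3.3) after decreasing $\gamma$ if necessary. ∎

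## 4 Consequences for coordinate descent and block Kaczmarz

The constraint in Theorem 1.1 consists of sampled vectors. This allows us to express it through large weights on those vectors.

*Proof of Corollary 1.5.* We may assume that $\rho=\rho_\ell(U_0)>0$ and $d_0+r<n$, since the claim is otherwise trivial. If $r<1200\,\ell\rho^{-1/2}\log(8n)$, then $\ell/\rho$ exceeds the second term in (1.6).

Otherwise, apply Theorem 1.1 with $q=s=1$ and $\epsilon=\delta=1/2$. It gives a subspace $U$, spanned by at most $d_0+r$ of the $\phi_j$, with $\rho_1(U)\ge\rho/(2\ell)$. Let $P=I-Z(U)$, and let $p_j$ be the sampling probabilities. Set

$$w_j=\frac{p_j}{\|P\phi_j\|^2}\quad\text{if }\phi_j\notin U,\qquad w_j=\Lambda\quad\text{if }\phi_j\in U.$$

Then $PG_wP=M_1(U)-Z(U)$. By Ky Fan's principle,

$$\sum_{i>d_0+r}\lambda_i(G_w)\le\operatorname{tr}(PG_wP)\le1.$$

The vectors with weight $\Lambda$ span $U$. Hence, as $\Lambda\to\infty$, every limit point of the unit eigenvectors for $\lambda_{\min}(G_w)$ lies in $U^\perp$, and $\lambda_{\min}(G_w)\to\rho_1(U)$. It follows that $\tau_{d_0+r}\le1/\rho_1(U)\le2\ell/\rho$. ∎

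**Remark 4.1 (The two terms in the lower bound).** The first term is attainable up to constant factors in rank and cost. For $r\geq1$, every matrix has at most $2r-1$ columns whose span leaves at most twice the optimal rank-$r$ squared Frobenius error [GS12]. Apply this to the columns $\sqrt{w_j}\phi_j$, and sample proportionally to $w_j\|P\phi_j\|^2$, as in [LR25]. This gives $1/\rho_1(U)\le2\sum_{i>r}\lambda_i(G_w)/\lambda_{\min}(G_w)$.

The second term is needed, up to its logarithm. Take $t=2$ and $\|c_{ij}\|=1$ in Section 3. For any weights, $G_w$ has condition number at least $\gamma^{-2}$ on each $H_i$. Hence $\tau_{g-1}\ge\gamma^{-2}$ is arbitrarily large, although $\ell/\rho\le(22g)^2/\ell$ by (3.3).

**Remark 4.2 (Kernel ridge regression).** Let $A=K+\lambda I$ with $K\succeq0$ and $\lambda>0$, and suppose that all ridge leverage scores $(KA^{-1})_{jj}$ are at most $1/2$. Then rescaling gains at most a factor of two. Indeed, if $\lambda_{\min}(G_w)=1$, then $\operatorname{diag}(w)\succeq A^{-1}$, so $w_j\ge1/(2\lambda)$. Thus $G_w\succeq A/(2\lambda)$ and $\tau_r\ge\frac12(n-r)\bar\kappa_r(A)$.

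Lok and Rebrova consider $O(\sqrt n)$ pivots and blocks of size $O(\sqrt n)$. For polynomially conditioned systems, they obtain a rate of order $\ell/n$ when $\bar\kappa_r(A)=O(1)$ for some $r=O(\sqrt n/\log n)$. Conversely, under the leverage condition, Corollary 1.5 shows that such a rate forces $\bar\kappa_r(A)=O(1)$ for some $r=O(n^{3/4}\log n)$, whichever pivots and probabilities are used.

## 5 Conclusion

We determined how large a subspace constraint must be to replace the gain from blocks of i.i.d. equations. For each fixed $q$, a sampled constraint of size $O(\ell\rho^{-1/(q+1)}\log n)$ limits that gain to a binomial factor of degree $q$. Both the size and the factor are optimal in the worst case. For SC-RCD and block Kaczmarz, fast convergence therefore requires a well-conditioned spectral tail after rescaling.

Two questions remain open here. The first is whether an optimized constraint can avoid the logarithm when $q\ge2$. The second is whether a comparable converse holds for methods with momentum.

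## References

- [CEG+20] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, M. Rolvien. The rank of sparse random matrices. SODA, 2020.
- [DLLM20] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
- [DR24] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. SIAM J. Math. Data Sci., 2024.
- [DY24] M. Dereziński, J. Yang. Solving dense linear systems faster than via preconditioning. STOC, 2024.
- [ES81] B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.
- [GR15] R. Gower, P. Richtárik. Randomized iterative methods for linear systems. SIAM J. Matrix Anal. Appl., 2015.
- [GS12] V. Guruswami, A. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
- [GT01] S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math., 2001.
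- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
- [LR24] J. Lok, E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. Linear Algebra Appl., 2024.
- [LR25] J. Lok, E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394.
- [MDK20] M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- [NT14] D. Needell, J. Tropp. Paved with good intentions: analysis of a randomized block Kaczmarz method. Linear Algebra Appl., 2014.
- [Que56] M. Quenouille. Notes on bias in estimation. Biometrika, 1956.
- [RK20] A. Rodomanov, D. Kropotov. A randomized coordinate descent method with volume sampling. SIAM J. Optim., 2020.
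- [SGO71] W. Schucany, H. Gray, D. Owen. On bias reduction in estimation. J. Amer. Statist. Assoc., 1971.
- [SQHX26] Y. Sun, H.-D. Qi, D. Han, J. Xie. On subspace-constrained preconditioning for randomized iterative methods. arXiv:2605.29304.
- [TVW+17] S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. ICML, 2017.

## Appendix A. Removing the logarithm for single rows

We first replace a random subspace by a fixed one, using a maximal-volume argument in the spirit of [GT01].

**Lemma A.1.** *Let $V$ be a random subspace of $\mathbb R^n$ and $\pi\in(0,1]$. Define*

$$h(x)=\min\bigl\{h\ge0:\ \mathbb P(\operatorname{dist}(x,V)^2\le h)\ge\pi\bigr\}.$$

*There is a subspace $U_1$ with $\dim U_1\le2\,\mathbb E[\dim V]/\pi$ such that $\operatorname{dist}(x,U_1)^2\le4h(x)$ for all $x$.*

*Proof.* The orthogonal projectors of bounded rank form a compact set. It therefore suffices to satisfy finitely many conditions $\operatorname{dist}(x_j,U_1)^2\le4h_j$ with $h_j>h(x_j)$. After rescaling the $x_j$, we may assume that every $h_j=1$.

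Choose an index set $T$ maximizing $4^{-|T|}\det G_T$, where $G_T$ is the Gram matrix of $(x_j)_{j\in T}$ and $\det G_\emptyset=1$. Let $U_1$ be the span of these vectors. By maximality, every $x_j$ is within distance $2$ of $U_1$, and each selected vector is at distance at least $2$ from the span of the other selected vectors.

Let $T'\subseteq T$ index the selected vectors within distance $1$ of $V$. Put $k=|T'|$ and $v=\dim V$. The separation property gives $\operatorname{tr}G_{T'}^{-1}\le k/4$. If $k>v$, the Eckart–Young theorem and the Cauchy–Schwarz inequality imply

$$k\ge\sum_{j\in T'}\operatorname{dist}(x_j,V)^2\ge\sum_{i>v}\lambda_i(G_{T'})\ge\frac{(k-v)^2}{\operatorname{tr}G_{T'}^{-1}}\ge\frac{4(k-v)^2}k.$$

Thus $k\le2v$ in all cases. Taking expectations yields $\pi|T|\le2\,\mathbb E\dim V$. ∎

*Proof of Proposition 1.2.* By projecting onto $U_0^\perp$, we may assume that $U_0=\{0\}$. Apply Lemma A.1 with $\pi=\sqrt\rho$ and $V$ the span of $2\ell-1$ samples. Then $\dim U_1\le4\ell/\sqrt\rho$.

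Draw $a_1,\dots,a_{2\ell}$, and let $\sigma_i$ be the squared distance from $a_i$ to the span of the others. Call $i$ *good* if $\sigma_i\ge h(a_i)$. Each index fails to be good with probability at most $\pi$.

Form $J$ by choosing one index from each pair $\{2k-1,2k\}$, uniformly and independently. Set $\varepsilon_i=1$ for $i\in J$ and $\varepsilon_i=-1$ otherwise. Let $Z$ and $Z'$ project onto the spans of the samples indexed by $J$ and by its good indices, respectively. The matrix $R=\mathbb E(Z-Z')$ is positive semidefinite with trace at most $\ell\pi$. Its eigenvectors with eigenvalue above $\rho/2$ therefore span a space $U_2$ of dimension at most $2\ell/\sqrt\rho$.

Set $U=U_1+U_2$, and let $y\perp U$ be a unit vector. Since $\mathbb EZ\succeq\rho I$, we have $\mathbb E\|Z'y\|^2\ge\rho/2$.

For each good $i$ with $h(a_i)>0$, let $a_i^*$ be the vector of squared norm $1/\sigma_i$ that is orthogonal to the other samples and satisfies $\langle a_i,a_i^*\rangle=1$. Put $\zeta_i=\langle a_i,y\rangle a_i^*$ for these indices, and $\zeta_i=0$ for the rest. Define $y'=\sum_i\varepsilon_i\zeta_i$.

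For every good $i\in J$, we have $\langle a_i,y'\rangle=\langle a_i,y\rangle$. (If $h(a_i)=0$, both sides vanish because $a_i\in U_1$.) Hence $\|Z'y\|=\|Z'y'\|\le\|y'\|$. Furthermore, whenever $\zeta_i\ne0$,

$$\|\zeta_i\|^2\le\frac{\langle a_i,y\rangle^2}{h(a_i)}\le\frac{4\langle a_i,y\rangle^2}{\operatorname{dist}(a_i,U)^2}=4\|Z(U;a_i)y\|^2.$$

Averaging over the independent choices in the pairs, and then over the samples, gives

$$\frac\rho2\le\mathbb E\|y'\|^2\le2\sum_{i=1}^{2\ell}\mathbb E\|\zeta_i\|^2\le16\,\ell\,y^\top M_1(U)y.$$

Since $M_1(U)$ is the identity on $U$, it follows that $\rho_1(U)\ge\rho/(32\ell)$. ∎
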